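\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=black,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\clip}{\operatorname{clip}}

\title{Correlated Equilibria in Data-Driven Games with Coherent Risk Measures:\\ An Approximation Scheme and a Nearly Matching Conditional Lower Bound}
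\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study correlated equilibria of data-driven games in which players first average over the mediator's lottery and then evaluate the remaining payoff uncertainty with a coherent utility (risk) measure. The equilibrium set can be nonconvex, so the usual linear program does not apply. For every law-invariant coherent measure that can be evaluated efficiently, we show that the cost of approximation is governed by one sequence: the risk premium $\pi(h)$ of $h$ independent fair unit bets. Let $S$ bound the number of action profiles and of data samples, and put $\omega=\pi(h)/\sqrt{hk}$ with $h=\min\{k,\lceil\log_2S\rceil\}$. For a fixed number of players, we compute an $\epsilon$-correlated equilibrium with nearly optimal welfare in time $(S/\epsilon)^{O(k)}$ whenever $\epsilon\ge C\omega$. Conversely, assume the exponential time hypothesis for PPAD, together with the recent PCP theorem for PPAD. Then, for any measure other than the mean and any $\delta>0$, accuracy $c\,\omega$ cannot be reached in time $S^{k^{1-\delta}}$, even for coarse correlated equilibria of two-player games, provided that $k$ grows regularly between a power of $\log S$ and a small power of $S$. Here $C$ and $c$ are absolute constants. For mean-semideviation and for conditional value-at-risk at a fixed level, this is a polynomial-time approximation scheme (PTAS) with exponent $O(1/\epsilon^2)$, and under the same assumptions the power $2$ cannot be lowered. Under these assumptions, a PTAS exists exactly when the measure gives vanishing weight to events of vanishing probability. Both running-time bounds carry over to distributionally robust equilibria of two-player zero-sum games with additive uncertainty.
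\end{abstract}

\section{Introduction}
Strategic decisions are often made from a finite record of payoff observations, by agents who care about more than the average of that record. Coherent risk measures~\citep{artzner1999}, such as Mean-semideviation (MSD) and Conditional Value-at-Risk (CVaR), are the standard way to express such attitudes. \citet{gangwani2026} brought them to finite games by defining Coherent Utility Measure Games (CUMGs). They showed that finding an approximate Distributionally Robust Equilibrium (DRE) is PPAD-complete for these measures, gave a quasi-polynomial time approximation scheme (QPTAS), and asked for more scalable algorithms.

However, a CUMG with a single sample is an ordinary normal-form game. Under standard hardness assumptions for PPAD, the QPTAS therefore cannot be substantially improved~\citep{rubinstein2016,golowich2026}, and this barrier says nothing about risk. The classical way around it is to allow correlation. Correlated equilibria~\citep{aumann1974} and coarse correlated equilibria~\citep{moulin1978} of a risk-neutral game are found by one linear program. With risk-averse players that program is lost, because the worst-case distribution of each player moves with the mediator's lottery. This raises two questions. Is there still a polynomial-time approximation scheme (PTAS)? And which feature of a risk measure sets the running time?

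In this work, we answer both questions for all law-invariant coherent measures that can be evaluated efficiently, with the negative answers conditional on a hardness assumption for PPAD. The relevant feature is the rate at which risk is diversified away. Roughly, suppose that a unit stake must be spread over $k$ independent fair bets before its risk premium falls to $\epsilon$. Then an $\epsilon$-correlated equilibrium of a game of size $S$ costs time about $S^{k}$. Our contributions are as follows.
\begin{enumerate}[noitemsep]
\item For a fixed number of players, we give an algorithm with exponent $O(k)$ that also nearly maximizes welfare. For MSD, Mean-deviation (MD), and CVaR at a fixed level it is a PTAS, and its exponent $O(1/\epsilon^2)$ does not depend on the number of samples.
\item Under Hypothesis~\ref{hyp}, which follows from the exponential time hypothesis for PPAD and the PCP theorem for PPAD, we show that the exponent cannot be lowered to $k^{1-\delta}$, up to an absolute constant factor in the accuracy. This holds for every measure other than the mean, for two players and coarse equilibria, and for regularly growing $k$ between $(\log S)^{\Omega(1)}$ and $S^{1/10}$.
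\item Under the same hypothesis, we obtain a dichotomy. A PTAS exists if rare events receive vanishing weight, and quasi-polynomial time is necessary otherwise.
\item We transfer both bounds to DREs of two-player zero-sum games with additive uncertainty.
\end{enumerate}
The algorithm and the lower bound rest on two opposite estimates for the risk of a sum of bets, and these estimates agree up to absolute constants for every measure. Table~\ref{tab:org} shows where each result appears.

\begin{table}[t]
\centering
\caption{Guide to the results.}
\label{tab:org}
\begin{tabular}{p{0.13\linewidth}p{0.77\linewidth}}
\toprule
\textbf{Section} & \textbf{Main results}\\
\midrule
Section~\ref{sec:nature} & Existence and nonconvexity; upper and lower estimates for the risk of sums of bets (Lemmas~\ref{lem:adaptive} and~\ref{lem:embed}).\\
Section~\ref{sec:upper} & The approximation scheme (Theorem~\ref{thm:main}, part 1).\\
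Section~\ref{sec:lower} & An unconditional reduction (Proposition~\ref{prop:reduction}) and the conditional lower bound (Theorem~\ref{thm:main}, part 2).\\
Section~\ref{sec:inst} & Exponents for MSD, MD, and CVaR; the PTAS dichotomy; consequences for DRE.\\
Appendix & Proofs of the estimates and of the corollaries.\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}

\paragraph{Preliminaries of coherent utility (risk) measures} Random variables are bounded, represent rewards, and live on an atomless probability space. A \emph{coherent utility measure} $\rho$ is a real-valued functional that is concave, monotone, translation equivariant, and positively homogeneous. It is \emph{law-invariant} if $\rho(X)$ depends only on the law of $X$. For $\alpha\in(0,1]$, let
\[
\CVaR_\alpha[X]=\sup_{z\in\mathbb R}\Big\{z+\tfrac1\alpha\,\E[\min(0,X-z)]\Big\}.
\]
This is the least conditional mean of $X$ on an event of probability $\alpha$, and it is nondecreasing in $\alpha$. We use the following representation.

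\begin{theorem}[\citealp{kusuoka2001,jouini2006}]\label{thm:kusuoka}
For every law-invariant coherent utility measure $\rho$ there is a set $\mathcal M$ of probability measures on $(0,1]$ such that $\rho(X)=\inf_{\nu\in\mathcal M}\int\CVaR_\alpha[X]\,\nu(d\alpha)$.
\end{theorem}

Write $D(X)=\E X-\rho(X)$ for the \emph{risk premium} of $X$, and let $D_\alpha(X)=\E X-\CVaR_\alpha[X]$. Then $D=\sup_{\nu\in\mathcal M}\int D_\alpha\,d\nu$. The functional $D$ is nonnegative, convex, positively homogeneous, law-invariant, and unchanged by adding a constant. Jensen's inequality in the formula for CVaR also gives
\begin{equation}\label{eq:jensen}
D(\E[X\mid\mathcal G])\le D(X)\qquad\text{for every $\sigma$-algebra }\mathcal G.
\end{equation}

\begin{example}\label{ex:measures}
The following measures are law-invariant and coherent.
\begin{itemize}[noitemsep]
\item (MSD) $D(X)=\gamma\,\E[\max(0,\E X-X)]$, with $\gamma\in(0,1]$.
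\item (MD) $D(X)=\gamma\,\E|X-\E X|$, with $\gamma\in(0,1/2]$.
\item (CVaR) $D(X)=\gamma D_\alpha(X)$, with $\gamma\in(0,1]$ and $\alpha\in(0,1)$.
\item (Worst case) $\rho(X)=\operatorname{ess\,inf}X$.
\end{itemize}
\end{example}

\paragraph{Data-driven games} There are $m$ players. Player $i$ has a finite set $\A_i$ of at least two actions, and $\A=\prod_i\A_i$. The data are a set $\Xi$ of $K$ samples with a nominal distribution $\mathbb P$ of full support, together with payoffs $u_i(\ba\mid\xi)\in[0,1]$. The \emph{size} of the game is $S=\max\{|\A|,K\}$. For $\mu\in\Delta(\A)$, let $u_i(\mu)$ be the random variable $\xi\mapsto\sum_\ba\mu(\ba)u_i(\ba\mid\xi)$. Player $i$ values $\mu$ at $\rho(u_i(\mu))$. Thus, as in~\citet{gangwani2026}, randomization over actions is averaged out before $\rho$ is applied. On functions of $\xi$, convex duality gives
\[
\rho(X)=\min_{\bq\in U}\langle\bq,X\rangle
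\]
for a compact convex \emph{risk envelope} $U\subseteq\Delta(\Xi)$. We call a game \emph{additive} if each payoff has the form $u_i(\ba\mid\xi)=\sum_jf_{ij}(a_j\mid\xi)$.

\paragraph{Correlated equilibrium} A \emph{deviation} of player $i$ is a map $\phi:\A_i\to\Delta(\A_i)$. Let $\phi\circ\mu$ be the law of the profile obtained by drawing $\ba\sim\mu$ and replacing $a_i$ with a draw from $\phi(a_i)$. The distribution $\mu$ is an \emph{$\epsilon$-correlated equilibrium} ($\epsilon$-CE) if
\begin{equation}\label{eq:ce}
\rho(u_i(\phi\circ\mu))\le\rho(u_i(\mu))+\epsilon\qquad\text{for every player $i$ and every deviation $\phi$ of $i$.}
\end{equation}
It is an \emph{$\epsilon$-coarse correlated equilibrium} ($\epsilon$-CCE) if~\eqref{eq:ce} holds for constant maps $\phi$. Deviations are randomized because a risk-averse player can gain by mixing. An \emph{$\epsilon$-DRE} is a profile of mixed strategies from which no player gains more than $\epsilon$ by changing her mixed strategy. The \emph{welfare} of $\mu$ is $W(\mu)=\frac1m\sum_i\rho(u_i(\mu))$.

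\paragraph{Computational model} Algorithms are deterministic. Games are listed explicitly with rational numbers of $O(\log S)$ bits; longer numbers multiply our upper bounds by a polynomial in their length. We say that $\rho$ is \emph{efficiently evaluable} if its value on a finitely supported rational law can be computed to within $2^{-t}$ in time polynomial in $t$ and the length of the law. All measures in Example~\ref{ex:measures} with rational parameters qualify. By the ellipsoid method, a Lipschitz concave function that is evaluable in this sense can be maximized over a simplex, to any such precision, in polynomial time~\citep[Theorem~4.3.13]{gls1988}.

\paragraph{Hardness assumption} In a \emph{polymatrix game}, each player's payoff is a sum of payoffs from two-player games with her neighbors in a graph. We only consider such games with two actions per player, degree at most three, and total payoffs in $[0,1]$ of constant bit length. The \emph{regret} of a player is her gain from a best response.

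\begin{hypothesis}\label{hyp}
There is a constant $\delta_0>0$ such that, for every $\theta>0$, no algorithm finds a profile of average regret at most $\delta_0$ in all $N$-player polymatrix games in time $O(2^{N^{1-\theta}})$.
\end{hypothesis}

The exponential time hypothesis for PPAD states that \textsc{End-of-Line} instances of size $N$ require time $2^{\tilde\Omega(N)}$~\citep{bpr2016}. It implies Hypothesis~\ref{hyp}, by two results. The PCP theorem for PPAD, in a recent preprint~\citep{openai2026}, gives a quasilinear reduction from \textsc{End-of-Line} to approximately satisfying all but a small constant fraction of the gates of a generalized circuit. \citet[Theorem~2]{bpr2016} reduce that problem, with linear blow-up, to finding a profile of a polymatrix game in which all but a small constant fraction of the players have small constant regret. A profile of sufficiently small average regret has this property by Markov's inequality. We use these results only through Hypothesis~\ref{hyp}.

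\section{Nature of Correlated Equilibrium and the Risk Premium}\label{sec:nature}
We begin with existence, and with the observation that a single distribution in the envelope deters all deviations of a player at once.

\begin{lemma}[Existence and witnesses]\label{lem:witness}
\leavevmode
\begin{enumerate}[noitemsep]
\item For a product distribution, the notions $\epsilon$-CE, $\epsilon$-CCE, and $\epsilon$-DRE coincide. In particular, an exact CE exists.
\item If $\mu$ is an exact CE, then each player $i$ has a \emph{witness} $\bq_i\in U$ with $\langle\bq_i,u_i(\phi\circ\mu)\rangle\le\rho(u_i(\mu))$ for all her deviations $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applied to a product distribution, a deviation only replaces the marginal of the deviator, and constant deviations reach every marginal. An exact DRE exists~\citep{qu2017,gangwani2026}. For part 2, $\langle\bq,u_i(\phi\circ\mu)\rangle$ is bilinear in $(\bq,\phi)$. By the minimax theorem, $\min_\bq\max_\phi\langle\bq,u_i(\phi\circ\mu)\rangle=\max_\phi\rho(u_i(\phi\circ\mu))\le\rho(u_i(\mu))$.
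\end{proof}

\begin{example}
Two players have actions $\{0,1\}$, and the two samples $\xi=\pm1$ are equally likely. Let
\[
u_1=\tfrac12+\tfrac\xi3\big(a_1-2a_2+\tfrac12\big),\qquad u_2=\tfrac12+\tfrac\xi2(a_2-a_1).
\]
Let $x_i$ be the probability that $a_i=1$. If a fair bet has a positive risk premium, player 1 minimizes $|x_1-2x_2+\frac12|$ and player 2 minimizes $|x_2-x_1|$. The CEs, and also the CCEs, are the distributions with $x_1=x_2\in\{0,\frac12,1\}$. The equilibrium set has three connected components.
\end{example}

\paragraph{The premium of independent bets} Let $B_h$ be a sum of $h$ independent uniform signs. Define
\begin{equation}\label{eq:omega}
\pi(h)=D(B_h),\qquad\omega_\ell(k)=\frac{\pi(h)}{\sqrt{hk}}\quad\text{with }h=\min\{k,\ell\}.
\end{equation}
For $k\le\ell$, $\omega_\ell(k)$ is the premium of a unit stake spread evenly over $k$ independent bets. The cutoff at $\ell$ appears because $2^\ell$ samples cannot carry more than $\ell$ fully independent bets. The proofs of the next three lemmas are in Appendix~\ref{app:estimates}.

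\begin{lemma}[Comparison with fair bets]\label{lem:compare}
Let $\rho$ be law-invariant and coherent.
\begin{enumerate}[noitemsep]
\item $\pi(h)/h$ is nonincreasing and at most $1$.
\item For $\alpha\le1/2$ and $g=\min\{h,\lfloor\log_2(1/\alpha)\rfloor\}$, we have $\sqrt{gh/6}\le D_\alpha(B_h)\le6\sqrt{gh}$.
\item If $|Y|\le h$ and $\E\exp(Y^2/4h)\le2$, then $D(Y)\le15\,\pi(h)$.
\item $\pi(h)\ge\pi(1)\sqrt h/15$, and $\pi(1)>0$ unless $\rho$ is the mean.
\end{enumerate}
\end{lemma}

The next lemma says that no sequence of bounded bets, even an adaptively chosen one, is much riskier on average than~\eqref{eq:omega} suggests. It drives the algorithm.

\begin{lemma}[Adaptive bets]\label{lem:adaptive}
Let $\rho$ be law-invariant and coherent, and let $K\le2^\ell$. Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs, and let $X_j:\Xi\to[-1,1]$ be determined by $\sigma_1,\dots,\sigma_{j-1}$. Then
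\[
\E_\sigma\,D\Big(\frac1k\sum_{j=1}^k\sigma_jX_j\Big)\le60\,\omega_\ell(k).
\]
\end{lemma}

In the other direction, a small data set makes every array of $k$ stakes about this risky. This drives the lower bound.

\begin{lemma}[Sign tests]\label{lem:embed}
Suppose that $\min\{k,d\}$ divides $k$. In time polynomial in $k$ and $2^d$ one can list a multiset $\Sigma\subseteq\{\pm1\}^k$ of size $O(2^dk^2)$ with the following property. Let $v\in\mathbb R^{k\times n}$, let $(t,\sigma)$ be uniform on $[n]\times\Sigma$, and put $\Phi=\frac1k\sum_b\sigma_bv_{b,t}$. Then $\E\Phi=0$ and, for every law-invariant coherent $\rho$,
\[
D(\Phi)\ge\frac{\omega_d(k)}{\sqrt3}\cdot\frac1{kn}\sum_{b,t}|v_{b,t}|.
\]
\end{lemma}

\section{Computational Structure and Algorithms}
Our main result determines the trade-off between running time and accuracy.

\begin{theorem}[Time versus accuracy]\label{thm:main}
There are absolute constants $C,c>0$ such that the following hold for every efficiently evaluable law-invariant coherent utility measure $\rho$.
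\begin{enumerate}
\item Let $k,\ell\ge1$ be integers, and let $\epsilon\in(0,1]$ satisfy $\epsilon\ge C\,\omega_\ell(k)$. In any $m$-player CUMG with $K\le2^\ell$ samples, an $\epsilon$-CE can be computed in time $(S/\epsilon)^{O(mk)}$. Its welfare is at least that of every exact CE, minus $\epsilon$.
\item Assume Hypothesis~\ref{hyp}, and let $\rho$ differ from the mean. Let $k=k(\ell)$ be a nondecreasing, polynomial-time computable integer function. Suppose that, for some $a>0$ and all large $\ell$,
\[
k(\ell+1)\le2k(\ell)\qquad\text{and}\qquad\ell^{a}\le k(\ell)\le2^{\ell/10}.
\]
Then, for every $\delta>0$, no algorithm finds a $c\,\omega_\ell(k)$-CCE of every two-player additive CUMG of size $S\le2^\ell$ in time $O(2^{\ell k^{1-\delta}})$.
\end{enumerate}
\end{theorem}

For two players, $S=2^\ell$, and $\epsilon\ge1/S$, the two bounds read $S^{O(k)}$ and $S^{k^{1-\delta}}$. The upper bound is for the stronger equilibrium notion and the lower bound is for the weaker one.

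\subsection{An Approximation Scheme for Correlated Equilibrium}\label{sec:upper}
Enumerating small supports cannot give a PTAS, since risk-neutral zero-sum games can already require supports of logarithmic size~\citep{althofer1994}. The sparse adversarial witnesses of~\citet{gangwani2026} also have logarithmic size. We instead enumerate the \emph{payoff tables} that a witness can induce. Fix a player $i$, and for $\bq\in U$ define
\[
G_\bq(\ba)=\langle\bq,u_i(\ba\mid\cdot)\rangle\in[0,1],\qquad\ba\in\A.
\]
We cover $\{G_\bq:\bq\in U\}$ in the maximum norm by $|\A|^{O(k)}$ tables. The construction adapts the standard optimal algorithm of online learning~\citep{littlestone1988}, in its real-valued form~\citep{rakhlin2015}.

\paragraph{Constraint lists} Let $\eta=1/\lceil4/\epsilon\rceil$, so that $\epsilon/5\le\eta\le\epsilon/4$, and let $\Gamma=\{0,\eta,2\eta,\dots,1\}$. A \emph{list} $\cL$ is a finite sequence of constraints $s_j(G_\bq(\ba_j)-t_j)\le0$ on $\bq$, with $s_j\in\{\pm1\}$. By the minimax theorem, the least possible violation of a nonempty list is
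\[
\min_{\bq\in U}\max_js_j\big(G_\bq(\ba_j)-t_j\big)=\max_{\lambda}\ \rho\Big(\sum_j\lambda_js_j\big(u_i(\ba_j\mid\cdot)-t_j\big)\Big),
\]
where $\lambda$ ranges over a simplex. We compute this concave maximum to within $\eta/8$, and call $\cL$ \emph{admissible} if the computed value is at most $\eta/8$. A list that is satisfied by some $\bq\in U$ is admissible. Conversely, for an admissible list some $\bq\in U$ violates no constraint by more than $\eta/4$.

For $\ba\in\A$ and $t\in\Gamma$, let $\cL^-(\ba,t)$ be $\cL$ with the constraint $G_\bq(\ba)\le t$ appended. Let $\cL^+(\ba,t)$ be $\cL$ with the constraint $G_\bq(\ba)\ge t+\eta$ appended. Call $\cL$ \emph{$0$-rich} if it is admissible. Call it \emph{$(r+1)$-rich} if, for some $(\ba,t)$, both $\cL^-(\ba,t)$ and $\cL^+(\ba,t)$ are $r$-rich. Direct recursion decides $r$-richness with at most $(2|\A||\Gamma|)^r$ admissibility tests.

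\begin{lemma}[Bounded depth]\label{lem:depth}
If $K\le2^\ell$ and $\eta>240\,\omega_\ell(k)$, the empty list is not $k$-rich.
\end{lemma}

\begin{proof}
Suppose that it is. Unfolding the definition gives a complete binary tree of depth $k$. Each $\sigma\in\{\pm1\}^k$ selects a path, whose $j$-th label $(\ba_j,t_j)$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. The list at the end of the path is admissible. Hence there is $\bq_\sigma\in U$ with
\[
\sigma_j\big(G_{\bq_\sigma}(\ba_j)-t_j-\eta/2\big)\ge\eta/4\qquad\text{for all }j.
\]
Put $M_\sigma=\frac1k\sum_j\sigma_ju_i(\ba_j\mid\cdot)$. Average the inequalities over $j$ and over uniform $\sigma$. Since $\sigma_j$ is independent of $t_j$, we get $\E_\sigma\langle\bq_\sigma,M_\sigma\rangle\ge\eta/4$. On the other hand,
\[
\langle\bq_\sigma,M_\sigma\rangle\le-\rho(-M_\sigma)=\E^{\mathbb P}M_\sigma+D(-M_\sigma).
\]
The first term on the right averages to zero over $\sigma$, because $\sigma_j$ is independent of $\ba_j$. The second averages to at most $60\,\omega_\ell(k)$ by Lemma~\ref{lem:adaptive}. Thus $\eta\le240\,\omega_\ell(k)$, a contradiction.
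\end{proof}

\begin{lemma}[Constructing the cover]\label{lem:cover}
If $\cL$ is not $r$-rich, one can compute at most $(2|\A|+1)^r$ tables $G:\A\to\Gamma$ such that, for every $\bq\in U$ satisfying $\cL$, one of them has $\|G_\bq-G\|_\infty\le\eta$. This takes $(|\A|/\eta)^{O(r)}$ admissibility tests.
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=0$, no $\bq\in U$ satisfies $\cL$, and no table is needed. Let $r\ge1$. For each $\ba$, let $G(\ba)$ be the least $t\in\Gamma$ for which $\cL^-(\ba,t)$ is $(r-1)$-rich, and let $G(\ba)=1$ if there is no such $t$. Neither of the following lists is $(r-1)$-rich.
\begin{itemize}[noitemsep]
\item $\cL^-(\ba,G(\ba)-\eta)$, when $G(\ba)>0$. This follows from the choice of $G(\ba)$.
\item $\cL^+(\ba,G(\ba))$, when $G(\ba)<1$. Otherwise $\cL$ would be $r$-rich, since $\cL^-(\ba,G(\ba))$ is $(r-1)$-rich.
\end{itemize}
Output $G$ together with the tables obtained inductively from these at most $2|\A|$ lists. Suppose that $\bq$ satisfies $\cL$ and $|G_\bq(\ba)-G(\ba)|>\eta$ for some $\ba$. As $G_\bq(\ba)\in[0,1]$, one of the two lists for $\ba$ is defined and is satisfied by $\bq$. So $\bq$ is covered. The bounds on the number of tables and tests follow from the recursion.
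\end{proof}

\paragraph{One concave program per guess} Given a table $G_i$ for each player and a welfare level $w\in\Gamma$, define
\[
\Psi(\mu)=\min\Big\{W(\mu)-w,\ \ \min_i\Big[\rho(u_i(\mu))-\max_\phi\,\langle G_i,\phi\circ\mu\rangle\Big]\Big\}.
\]
The inner maximum equals $\sum_{a_i}\max_{a_i'}\sum_{\ba_{-i}}\mu(a_i,\ba_{-i})\,G_i(a_i',\ba_{-i})$. It is therefore convex in $\mu$ and easy to evaluate, and $\Psi$ is concave. Algorithm~\ref{alg} maximizes $\Psi$ for every guess.

\begin{algorithm}[t]
\caption{Correlated equilibrium by covering the witness tables}\label{alg}
\DontPrintSemicolon
\KwIn{A CUMG, a tolerance $\epsilon$, and a depth $k$.}
\For{each player $i$}{
Compute the tables of Lemma~\ref{lem:cover} for the empty list and $r=k$.\;
Keep a table $G$ if the list $\big(G_\bq(\ba)\le G(\ba)+\eta\big)_{\ba\in\A}$ is admissible.\;
}
\For{$w\in\Gamma$ in decreasing order, and each tuple $(G_1,\dots,G_m)$ of kept tables}{
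Find $\mu\in\Delta(\A)$ that maximizes $\Psi$ to within $\eta/4$, and evaluate $\Psi(\mu)$ to within $\eta/4$.\;
\lIf{the computed value is at least $-7\eta/4$}{\Return $\mu$}
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Take $C=1300$. Then $\eta\ge\epsilon/5>240\,\omega_\ell(k)$, so Lemmas~\ref{lem:depth} and~\ref{lem:cover} apply. There are at most $(2|\A|+1)^{mk}|\Gamma|$ guesses, and the running time is $(S/\epsilon)^{O(mk)}$.

\emph{Completeness.} Let $\mu^*$ be any exact CE, with witnesses $\bq_i$ from Lemma~\ref{lem:witness}. Choose tables $G_i$ from the covers with $\|G_{\bq_i}-G_i\|_\infty\le\eta$. These tables are kept, since $\bq_i$ satisfies the corresponding list. For every deviation $\phi$,
\[
\langle G_i,\phi\circ\mu^*\rangle\le\langle\bq_i,u_i(\phi\circ\mu^*)\rangle+\eta\le\rho(u_i(\mu^*))+\eta.
\]
With $w^*=\eta\lfloor W(\mu^*)/\eta\rfloor$ we get $\Psi(\mu^*)\ge-\eta$. The computed value for this guess is at least $-3\eta/2$. Hence the algorithm returns at some level $w\ge w^*$.

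\emph{Soundness.} The returned $\mu$ has $\Psi(\mu)\ge-2\eta$. As $G_i$ was kept, some $\bq\in U$ has $G_\bq\le G_i+5\eta/4$ entrywise. So, for every deviation $\phi$ of player $i$,
\[
\rho(u_i(\phi\circ\mu))\le\langle G_\bq,\phi\circ\mu\rangle\le\langle G_i,\phi\circ\mu\rangle+\tfrac54\eta\le\rho(u_i(\mu))+\tfrac{13}4\eta\le\rho(u_i(\mu))+\epsilon.
\]
Finally, $W(\mu)\ge w^*-2\eta\ge W(\mu^*)-3\eta\ge W(\mu^*)-\epsilon$.
\end{proof}

\begin{remark}
The covers are built separately for each player. Players may therefore use different measures, provided that $\epsilon\ge C\omega_\ell(k)$ holds for each of them.
\end{remark}

\subsection{A Nearly Matching Lower Bound}\label{sec:lower}
In an additive game only the marginals of $\mu$ matter, so the mediator cannot help. We let one action encode a block of $d$ players of a polymatrix game, and we make each of our two players spread her probability over $k$ blocks. By Lemma~\ref{lem:embed}, risk aversion then enforces linear equations on $dk$ variables with strength about $\omega_d(k)$. A small deterministic cost supplies the nonlinearity.

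\begin{proposition}[Reduction]\label{prop:reduction}
Suppose that $\min\{k,d\}$ divides $k$, and let $\kappa\in(0,1]$ be rational. From a polymatrix game with $N=dk$ players one can construct a two-player additive CUMG with $|\A|\le2k^22^{5d}$ and $K=O(d2^dk^2)$, in time polynomial in $k$, $2^d$, and the length of $\kappa$. For every law-invariant coherent $\rho$ with $\omega_d(k)\ge1400\kappa$, any $\epsilon$-CCE of this CUMG yields, in polynomial time, a profile of the polymatrix game with average regret at most $205\epsilon/\kappa$.
\end{proposition}

\begin{proof}
We refer to the players of the polymatrix game as \emph{variables} $j\in[N]$. For $v\in\mathbb R^N$, write $\|v\|=\frac1N\sum_j|v_j|$. Let $\clip$ denote coordinatewise projection onto $[0,1]$.

\emph{A fixed-point formulation.} Let $z\in[0,1]^N$ give the probabilities of action 1. Let $g_j(z)$ be the advantage of action 1 over action 0 for variable $j$. This is an affine function of at most three other coordinates, with values in $[-1,1]$ on the cube, so its coefficients have absolute value at most 2. Put
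\[
T(z)=z+g(z),\qquad F(z)=\clip(T(z)).
\]
Then $T$ maps the cube into $[-1,2]^N$, and $\|T(z)-T(z')\|\le7\|z-z'\|$ for all $z,z'\in\mathbb R^N$. If $g_j(z)\ge0$, the regret of $j$ is $g_j(z)(1-z_j)\le\min\{g_j(z),1-z_j\}=F_j(z)-z_j$. The other case is symmetric. Hence the average regret of $z$ is at most $\|F(z)-z\|$.

\emph{Actions.} Split the variables into $k$ blocks of size $d$, and let $b(j)$ be the block of $j$. Player 2 chooses a block and a bit $y_j$ for each variable in it. Player 1 has actions of two types. In type I she chooses a block and four bits $x_j,z_j,p_j^+,p_j^-$ for each variable in it. In type II she chooses a block and one bit $e_j$ for each variable in it. For mixed strategies, define
\begin{align*}
Y_j&=2k\Pr[\text{player 2 chooses block }b(j)\text{ and }y_j=1],\\
M_j&=2k\Pr[\text{player 1 chooses type I and block }b(j)],\\
X_j&=2k\Pr[\text{player 1 chooses type I, block }b(j),\text{ and }x_j=1],\\
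E_j&=4k\Pr[\text{player 1 chooses type II, block }b(j),\text{ and }e_j=1],
\end{align*}
and define $Z_j,P_j^+,P_j^-$ in the same way as $X_j$. The \emph{residuals} are
\[
R^1=M-\mathbf 1,\qquad R^2=Z+E-Y,\qquad R^3=X+P^+-P^--T(Z),\qquad R^4=Y-X.
\]
The \emph{cost} of player 1 is $J=7\|E\|+\|P^++P^-\|$. Each residual is affine in the pair of mixed strategies, and $J$ is linear in the strategy of player 1.

\emph{Samples.} Say that $j$ \emph{touches} a block if the block contains $j$ or a neighbor of $j$. A variable touches at most four blocks, and a block is touched by at most $4d$ variables. We can therefore color the variables greedily with $16d$ colors so that variables touching a common block get different colors. In particular, a block has at most one variable of each color.

A sample is a triple $(\tau,t,\sigma)$, where $\tau\in\{1,2,3\}$, $t$ is a color, and $\sigma\in\Sigma$ is as in Lemma~\ref{lem:embed}. All samples are equally likely. For $V=(V^1,V^2,V^3)\in(\mathbb R^N)^3$, put $\|V\|=\sum_\tau\|V^\tau\|$ and
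\[
\Phi(V)(\tau,t,\sigma)=\frac1k\sum_{j\text{ of color }t}\sigma_{b(j)}V^\tau_j.
\]
Apply Lemma~\ref{lem:embed} to the $k\times48d$ array that holds $V^\tau_j$ in row $b(j)$ and column $(\tau,\text{color of }j)$, and is zero elsewhere. This gives $\E\Phi(V)=0$ and
\begin{equation}\label{eq:penalty}
D(\Phi(V))\ge\frac{\omega_d(k)}{48\sqrt3}\|V\|\ge16\kappa\|V\|.
\end{equation}

\emph{Payoffs.} Write $R=(R^1,R^2,R^3)$. At pure profiles, set
\[
u_1=\frac12+\frac{\Phi(R)-\kappa J}{200},\qquad u_2=\frac12+\frac{\Phi(R^4,R^4,R^4)}{200}.
\]
The game is additive, and the same formulas give $u_1(\mu)$ and $u_2(\mu)$ in terms of the marginals of $\mu$. We check the range of the payoffs. At a pure profile, each residual of $j$ equals a constant in $[-1,1]$ unless $j$ touches one of the two chosen blocks. In that case it differs from the constant by at most $18k$. Each color has at most $k$ variables, and at most two of them touch a chosen block. So $|\Phi|\le37$. Also $0\le J\le28$, and all payoffs lie in $[0,1]$.

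\emph{Two deviations.} Let $\mu$ be an $\epsilon$-CCE. From now on all quantities refer to its marginals. Player 2 can deviate to achieve $Y=X$. She chooses each block with the probability that player 1 gives to type I and that block, copies the conditional law of the bits $x_j$, and puts the remaining mass on an action whose bits are all zero. This makes $R^4=0$. Hence $D(\Phi(R^4,R^4,R^4))\le200\epsilon$, and~\eqref{eq:penalty} gives
\begin{equation}\label{eq:copy}
\|Y-X\|\le5\epsilon/\kappa.
\end{equation}
For player 1, define
\[
z^*=\clip(Y),\quad E^*=Y-z^*,\quad X^*=F(z^*),\quad P^{*+}=(T(z^*)-\mathbf 1)_+,\quad P^{*-}=(-T(z^*))_+.
\]
The vectors $z^*,X^*,P^{*+},P^{*-}$ lie in $[0,1]^N$. She can realize them by playing type I in each block with probability $1/(2k)$ and using independent bits. If player 2 chooses block $b$ with probability $\beta_b$, then $0\le E^*_j\le2k\beta_{b(j)}$. So player 1 can also realize $E^*$, by playing type II in block $b$ with probability $\beta_b/2$. This deviation has $R=0$ and cost $J^*=7\|E^*\|+\|P^{*+}+P^{*-}\|$. The CCE condition and~\eqref{eq:penalty} give
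\begin{equation}\label{eq:opt}
J+16\|R\|\le J^*+200\epsilon/\kappa.
\end{equation}

\emph{The cost forces a fixed point.} Let $\bar X=\clip(X)$ and $\bar Z=\clip(Z)$. Since $0\le X_j,Z_j\le M_j$, clipping changes coordinate $j$ by at most $|R^1_j|$. For $r\in\mathbb R$ and $r'\in[0,1]$ we have $|r-r'|=|r-\clip(r)|+|\clip(r)-r'|$. Using this identity twice,
\begin{align*}
E_j&\ge|Y_j-\bar Z_j|-|R^1_j|-|R^2_j|=E_j^*+|z_j^*-\bar Z_j|-|R^1_j|-|R^2_j|,\\
P_j^++P_j^-&\ge|T_j(Z)-X_j|-|R_j^3|\\
&\ge P_j^{*+}+P_j^{*-}+|F_j(z^*)-\bar X_j|-|T_j(Z)-T_j(z^*)|-|R^1_j|-|R^3_j|.
\end{align*}
Average over $j$, add seven times the first inequality to the second, and use $\|T(Z)-T(z^*)\|\le7\|\bar Z-z^*\|+7\|R^1\|$. We obtain
\[
J\ge J^*+\|F(z^*)-\bar X\|-15\|R^1\|-7\|R^2\|-\|R^3\|\ge J^*+\|F(z^*)-X\|-16\|R\|.
\]
With~\eqref{eq:opt}, this gives $\|F(z^*)-X\|\le200\epsilon/\kappa$. Finally, $F(z^*)$ lies in the cube and $z^*=\clip(Y)$, so~\eqref{eq:copy} gives
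\[
\|F(z^*)-z^*\|\le\|F(z^*)-Y\|\le205\epsilon/\kappa.
\]
The required profile is $z^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Suppose that such an algorithm exists. We may assume $\delta<1$. Take a polymatrix game with $N$ players, where $N$ is large. Let $\ell$ be the least integer with $\lfloor\ell/10\rfloor k(\ell)\ge N$, and put $d=\lfloor\ell/10\rfloor$ and $k=k(\ell)$. By minimality and the doubling condition, $dk\le4N$. Let $\hat k=k$ if $k\le d$, and $\hat k=d\lceil k/d\rceil\le2k$ otherwise. Add isolated players to reach $d\hat k\le8N$ players.

Put $h=\min\{k,\ell\}$ and $\hat h=\min\{\hat k,d\}$, so that $h/11\le\hat h\le h$. By Lemma~\ref{lem:compare}(1),
\[
\omega_d(\hat k)=\frac{\pi(\hat h)}{\hat h}\sqrt{\frac{\hat h}{\hat k}}\ \ge\ \frac{\pi(h)}{h}\sqrt{\frac{h}{22k}}\ \ge\ \frac{\omega_\ell(k)}5.
\]
By Lemma~\ref{lem:compare}(4), $\omega_d(\hat k)\ge\pi(1)/(15\sqrt{\hat k})>0$. Evaluating $\rho$ on the law of $B_{\hat h}$, we can thus find a power of two $\kappa$, with $O(\ell)$ bits, between $\omega_d(\hat k)/5600$ and $\omega_d(\hat k)/1400$.

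Apply Proposition~\ref{prop:reduction} with $d$, $\hat k$, and $\kappa$. Since $\hat k\le2\cdot2^{\ell/10}$, the CUMG has size at most $2^\ell$, and it is built in time $2^{O(\ell)}$. A $c\,\omega_\ell(k)$-CCE yields a profile whose average regret over the original players is at most $8\cdot205\cdot5\cdot5600\,c$. This is at most $\delta_0$ for a small absolute constant $c$.

The total time is $2^{O(\ell k^{1-\delta})}$. We have $\ell k=\Theta(N)$, and $k\ge\ell^a$ implies $k\ge(\ell k)^{a/(1+a)}$. The time is therefore $2^{O(N^{1-\delta a/(1+a)})}$, which contradicts Hypothesis~\ref{hyp}.
\end{proof}

\subsection{Instantiations and Consequences}\label{sec:inst}
Table~\ref{tab:inst} evaluates $\omega_\ell(k)$ for the measures of Example~\ref{ex:measures}. The row for MSD and MD follows from $\E|B_h|=\Theta(\sqrt h)$. The row for CVaR follows from Lemma~\ref{lem:compare}(2), and the last row from $\pi(h)=h$. For $\alpha>1/2$, the upper bound for $\alpha=1/2$ applies because $D_\alpha\le D_{1/2}$.

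\begin{table}[t]
\centering
\caption{Exponents in Theorem~\ref{thm:main}, up to absolute constants, with $\ell=\lceil\log_2S\rceil$.}
\label{tab:inst}
\begin{tabular}{lll}
\toprule
\textbf{Measure} & $\omega_\ell(k)$ & \textbf{Exponent $k$ for accuracy $\epsilon$}\\
\midrule
Mean & $0$ & $1$\\
MSD, MD & $\gamma/\sqrt k$ & $1+\gamma^2/\epsilon^2$\\
CVaR, $\alpha\le1/2$ & $\gamma\sqrt{\min\{k,\ell,\log(1/\alpha)\}/k}$ & $1+\gamma^2\min\{\log S,\log(1/\alpha)\}/\epsilon^2$\\
Worst case & $\sqrt{\min\{k,\ell\}/k}$ & $(\log S)/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

The reduction depends on $\rho$ only through $\kappa$. For fixed $\gamma$, part 2 of Theorem~\ref{thm:main} therefore also holds, with the same proof, for CVaR at a polynomial-time computable level $\alpha(\ell)\le1/2$. In this sense the dependence on $\alpha$ in Table~\ref{tab:inst} is nearly optimal as well.

The next two corollaries are proved in Appendix~\ref{app:cor}. The first shows that MSD and MD already have essentially the best dependence on $\epsilon$ that any risk-averse measure can have.

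\begin{corollary}[The power two]\label{cor:gap}
Let $\rho$ be an efficiently evaluable law-invariant coherent measure other than the mean, and assume Hypothesis~\ref{hyp}. No algorithm finds an $\epsilon$-CCE of two-player CUMGs in time $S^{O(1/\epsilon^{2-\delta})}$ for a fixed $\delta>0$, and none does so in time $2^{(1/\epsilon)^{O(1)}}S^{O(1)}$.
\end{corollary}

Let $\psi(p)=-\rho(-\mathbf 1_{\mathcal E})$, where $\mathcal E$ is an event of probability $p$. This is the largest probability that the risk envelope assigns to such an event. Put $\psi_0=\lim_{p\downarrow0}\psi(p)$.

\begin{corollary}[PTAS dichotomy]\label{cor:dichotomy}
Let $\rho$ be an efficiently evaluable law-invariant coherent measure.
\begin{enumerate}[noitemsep]
\item If $\psi_0=0$, then for every fixed $m$ and $\epsilon>0$ an $\epsilon$-CE can be computed in polynomial time.
\item If $\psi_0>0$ and Hypothesis~\ref{hyp} holds, there is a constant $\epsilon>0$ such that, for every $\delta>0$, no algorithm finds an $\epsilon$-CCE of two-player CUMGs in time $S^{(\log S)^{1-\delta}}$.
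\end{enumerate}
\end{corollary}

Finally, we return to uncorrelated play. A two-player CUMG is \emph{zero-sum with additive uncertainty} if
\[
u_1(\ba\mid\xi)=H(\ba)+f_{11}(a_1\mid\xi)+f_{12}(a_2\mid\xi),\qquad u_2(\ba\mid\xi)=-H(\ba)+f_{21}(a_1\mid\xi)+f_{22}(a_2\mid\xi).
\]
Here the matrix $H$ does not depend on the sample, and the terms $f_{ij}$ are arbitrary.

\begin{corollary}[Distributionally robust equilibria]\label{cor:dre}
For two-player zero-sum CUMGs with additive uncertainty, both running-time bounds of Theorem~\ref{thm:main} hold for DREs under the same conditions, with $C$ doubled. In particular, MSD, MD, and CVaR with fixed parameters admit a PTAS for DRE in this class.
\end{corollary}

\begin{proof}
Let $\mu$ be an $\epsilon/2$-CCE, let $\mathbf x$ be the product of its marginals, and put $\zeta=\langle H,\mu\rangle-\langle H,\mathbf x\rangle$. By translation equivariance, $\rho(u_1(\mu))=\rho(u_1(\mathbf x))+\zeta$ and $\rho(u_2(\mu))=\rho(u_2(\mathbf x))-\zeta$. A constant deviation gives the same utility against $\mu$ as against $\mathbf x$. The two regrets at $\mathbf x$ are thus at most $\epsilon/2+\zeta$ and $\epsilon/2-\zeta$. Both are nonnegative, so each is at most $\epsilon$. For the lower bound, the games of Proposition~\ref{prop:reduction} belong to the class with $H=0$, and an $\epsilon$-DRE is an $\epsilon$-CCE by Lemma~\ref{lem:witness}.
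\end{proof}

\section{Related Work}
The model is that of~\citet{gangwani2026}, and the witnesses in Lemma~\ref{lem:witness} are the correlated analogue of their extended-game adversaries. Their QPTAS follows the sampling argument of~\citet{lmm2003} and has exponent $O(\log(S/\epsilon)/\epsilon^2)$ for every measure that it covers. For Nash equilibria, an exponent of this form is conditionally near-optimal, by~\citet{bpr2016} and \citet{rubinstein2016} for constant $\epsilon$ and by~\citet{golowich2026} for vanishing $\epsilon$. These bounds do not apply directly to correlated equilibria, which are easy when there is one sample. Correlated equilibria in which the worst case is taken after averaging over the mediator also appear in robust Markov games~\citep{ma2023,shi2024}, where the emphasis is on sample complexity. A different notion treats a CUMG as a concave game and lets the mediator recommend mixed strategies, with $\rho$ applied to each recommended profile separately. \citet{anagnostides2026} prove PPAD-hardness of correlated equilibria with polynomial support in general concave games; our results do not concern that notion.

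The closest complexity results are for games with coupled constraints. \citet{bernasconi2023} give a quasi-polynomial algorithm for constrained correlated equilibria. \citet{bernasconi2025} prove PPAD-completeness, and a quasi-polynomial lower bound when the constraints must hold to inverse-polynomial accuracy. Their use of constraints to make one player copy another's marginal is the model for our residual $R^4$. In our setting, equations are enforced only through a bounded payoff, and the main issue is how strongly a given measure can enforce them. Encoding a block of polymatrix players in one action is due to~\citet{bpr2016}, and sign tests go back to~\citet{althofer1994}. On the algorithmic side, enumerating a cover of payoff vectors was used for Nash equilibria by~\citet{alon2013} and~\citet{barman2015}. Our richness is a computable version of the sequential fat-shattering dimension, and the tree argument of Lemma~\ref{lem:depth} is the standard bound on that dimension by sequential Rademacher complexity~\citep{rakhlin2015}. We know of no earlier PTAS for correlated equilibria with CVaR or MSD players and an unbounded number of samples, and of no earlier bounds that identify the exponent for a general risk measure.

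\section{Conclusion}
For law-invariant coherent measures, the risk premium of independent fair bets controls the cost of approximating a correlated equilibrium. It gives a PTAS for the measures in common use and, under a hardness assumption for PPAD, it shows that the exponent of this PTAS is nearly optimal. The lower bound requires $k\ge(\log S)^{\Omega(1)}$, so it does not exclude a running time $f(\epsilon)S^{O(1)}$ with $f$ growing faster than $2^{\mathrm{poly}(1/\epsilon)}$. We also do not show that the dependence on the number of players is optimal, and we make no claim that the scheme is fast in practice. It remains open whether the depth in Lemma~\ref{lem:cover} determines the exponent for ambiguity sets that are not law-invariant, such as Wasserstein balls.

\appendix
\section{Missing Details and Proofs}

\subsection{Proofs in Section~\ref{sec:nature}}\label{app:estimates}
We use two standard facts. First, if $\chi_1,\dots,\chi_s$ are four-wise independent uniform signs and $Q=\sum_i\chi_iv_i$, then $\E Q^4\le3(\E Q^2)^2$. H\"older's inequality gives
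\begin{equation}\label{eq:khintchine}
\E|Q|\ge\frac{(\E Q^2)^{3/2}}{(\E Q^4)^{1/2}}\ge\Big(\frac13\sum_iv_i^2\Big)^{1/2}\ge\frac1{\sqrt{3s}}\sum_i|v_i|.
\end{equation}
Second, suppose that $\E e^{tQ}\le e^{t^2h/2}$ for all real $t$. Substituting $t=\vartheta/\sqrt{2h}$ and averaging over a standard Gaussian $\vartheta$ gives
\begin{equation}\label{eq:subg}
\E\exp(Q^2/4h)\le\E\exp(\vartheta^2/4)=\sqrt2.
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
\textbf{Part 1.} The variable $B_{h+1}/(h+1)$ is the average of $h+1$ leave-one-out means, each distributed as $B_h/h$. Convexity and law invariance of $D$ show that $\pi(h)/h$ is nonincreasing. Also, $B_h\ge-h$ gives $\pi(h)\le h$.

\textbf{Part 2.} Let $\alpha\le1/2$ and $g'=\lfloor\log_2(1/\alpha)\rfloor\ge1$, so that $g=\min\{h,g'\}$. We prove the upper bound for every $Y$ as in part 3. This includes $Y=B_h$, by~\eqref{eq:subg}. For an event $\mathcal E$ of probability at least $\alpha$, Jensen's inequality gives
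\[
\exp\big(\E[\,|Y|\mid\mathcal E]^2/4h\big)\le\E[\exp(Y^2/4h)\mid\mathcal E]\le2/\alpha.
\]
Since $\ln(2/\alpha)\le3g'\ln2$ and $|Y|\le h$, it follows that $\E[\,|Y|\mid\mathcal E]\le\min\{h,3\sqrt{g'h}\}\le3\sqrt{gh}$. Apply this to the whole space and to an event that attains $\CVaR_\alpha[Y]$. We get
\begin{equation}\label{eq:upperY}
D_\alpha(Y)\le6\sqrt{gh}.
\end{equation}

For the lower bound, split the $h$ signs into $g$ groups, each of size at least $h/(2g)$. For a group with sum $Q$, consider the event that $Q<0$, or that $Q=0$ and the first sign of the group is $-1$. By symmetry this event has probability $1/2$, and the conditional mean of $Q$ on it is $-\E|Q|$. By~\eqref{eq:khintchine}, $\E|Q|\ge\sqrt{h/(6g)}$. The $g$ events are independent, so their intersection has probability $2^{-g}\ge\alpha$. Hence
\[
\CVaR_\alpha[B_h]\le\CVaR_{2^{-g}}[B_h]\le-g\sqrt{h/(6g)}=-\sqrt{gh/6}.
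\]

\textbf{Part 3.} For $\alpha\le1/2$, \eqref{eq:upperY} and the lower bound give $D_\alpha(Y)\le6\sqrt6\,D_\alpha(B_h)\le15D_\alpha(B_h)$. For $1/2<\alpha<1$, splitting $\E X$ into its lower and upper tails gives the identity
\[
\alpha D_\alpha(X)=(1-\alpha)D_{1-\alpha}(-X).
\]
The assumptions on $Y$ also hold for $-Y$, and $B_h$ is symmetric. So $D_\alpha(Y)\le15D_\alpha(B_h)$ holds for these $\alpha$ too. For $\alpha=1$ both sides vanish. Now integrate against $\nu\in\mathcal M$ and take the supremum, as in Theorem~\ref{thm:kusuoka}.

\textbf{Part 4.} Part 3 with $Y=\sqrt h\,B_1$ gives $\sqrt h\,\pi(1)\le15\pi(h)$. If $\pi(1)=0$, part 3 with $h=1$ gives $D(Y)=0$ whenever $|Y|\le1$. By positive homogeneity, $\rho$ is then the mean.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:adaptive}}
\begin{proof}
Let $h=\min\{k,\ell\}$ and $Q_\sigma=\sqrt{h/k}\sum_j\sigma_jX_j$. Fix a sample $\xi$. Conditioning successively on the signs, and using $\cosh t\le e^{t^2/2}$, gives $\E_\sigma e^{tQ_\sigma(\xi)}\le e^{t^2h/2}$ for all $t$. Define
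\[
I_\sigma=\E^{\mathbb P}\exp(Q_\sigma^2/4h)\ge1,\qquad\lambda_\sigma=I_\sigma+\frac1h\max_\xi|Q_\sigma(\xi)|.
\]
By~\eqref{eq:subg}, $\E_\sigma I_\sigma\le\sqrt2$. If $h=k$, then $|Q_\sigma|\le h$. Otherwise $K\le2^h$, and the usual bound on a maximum of sub-Gaussian variables gives
\[
\E_\sigma\max_\xi|Q_\sigma(\xi)|\le\sqrt{2h\ln(2K)}\le2h.
\]
In both cases $\E_\sigma\lambda_\sigma\le4$.

Now fix $\sigma$, and let $Y=Q_\sigma/\lambda_\sigma$. Then $|Y|\le h$. Since $\lambda_\sigma\ge I_\sigma\ge1$, Jensen's inequality gives
\[
\E^{\mathbb P}\exp(Y^2/4h)\le I_\sigma^{1/\lambda_\sigma^2}\le I_\sigma^{1/I_\sigma}\le e^{1/e}<2.
\]
By Lemma~\ref{lem:compare}(3), $D(Q_\sigma)\le15\lambda_\sigma\pi(h)$. Average over $\sigma$, and note that $\frac1k\sum_j\sigma_jX_j=Q_\sigma/\sqrt{hk}$.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:embed}}
\begin{proof}
Let $h=\min\{k,d\}$ and $s=k/h$, and index the rows of $v$ by pairs $(g,i)\in[h]\times[s]$. Take an explicit sample space of size $O(s^2)$ for four-wise independent uniform signs $\chi_1,\dots,\chi_s$~\citep{abi1986}. Let $\Sigma$ consist of the vectors $\sigma_{(g,i)}=r_g\chi_i$, where $r$ ranges over $\{\pm1\}^h$ and $\chi$ ranges over this sample space. Then
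\[
\Phi=\frac1k\sum_gr_gQ_g,\qquad\text{where }Q_g=\sum_i\chi_iv_{(g,i),t}.
\]
The signs $r$ are uniform and independent of $(t,\chi)$. Hence $\E\Phi=0$, and $\Phi$ has the same law as $\frac1k\sum_gr_g|Q_g|$. Conditioning on $r$ and using~\eqref{eq:jensen},
\[
D(\Phi)\ge D\Big(\frac1k\sum_gr_g\,\E|Q_g|\Big).
\]
Permuting the coefficients $\E|Q_g|$ does not change the law of the last sum. Averaging over all permutations and using convexity of $D$, we get
\[
D(\Phi)\ge\frac{\pi(h)}{kh}\sum_g\E|Q_g|\ge\frac{\pi(h)}{kh\sqrt{3s}}\cdot\frac1n\sum_{b,t}|v_{b,t}|,
\]
where the last step is~\eqref{eq:khintchine}. Since $h\sqrt s=\sqrt{hk}$, this is the claim.
\end{proof}

\subsection{Proofs in Section~\ref{sec:inst}}\label{app:cor}

\paragraph{Proof of Corollary~\ref{cor:gap}}
\begin{proof}
Take $k(\ell)=\lceil\ell^a\rceil$ with a rational $a\in(0,1]$. By Lemma~\ref{lem:compare}(4), $\omega_\ell(k)\ge\pi(1)/(15\sqrt k)$ and $\pi(1)>0$. Part 2 of Theorem~\ref{thm:main} thus applies at an accuracy $\epsilon=\Theta(1/\sqrt k)$. An algorithm of the first kind, where we may assume $\delta<2$, would run in time $2^{O(\ell k^{1-\delta/2})}=O(2^{\ell k^{1-\delta/4}})$. For an algorithm of the second kind, choose $a$ so small that its term $(1/\epsilon)^{O(1)}$ is $O(\ell)$. It would then run in time $2^{O(\ell)}=O(2^{\ell\sqrt k})$. Both contradict the theorem.
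\end{proof}

\paragraph{Proof of Corollary~\ref{cor:dichotomy}}
\begin{proof}
We first show that $\pi(h)/h$ decreases to $\psi_0$. For $\tau>0$ we have $B_h/h\ge-\tau-\mathbf 1_{\{B_h<-\tau h\}}$, so
\[
\pi(h)/h\le\tau+\psi\big(\Pr[B_h<-\tau h]\big).
\]
By the law of large numbers, the limit is at most $\tau+\psi_0$ for every $\tau>0$. Conversely, let $\mathcal E=\{B_h=-h\}$, which has probability $p=2^{-h}$. The conditional expectation of $B_h/h$ given $\mathbf 1_{\mathcal E}$ is $(p-\mathbf 1_{\mathcal E})/(1-p)$. By~\eqref{eq:jensen}, $\pi(h)/h\ge(\psi(p)-p)/(1-p)$, and the right side tends to $\psi_0$. Monotonicity is Lemma~\ref{lem:compare}(1).

If $\psi_0=0$, choose a constant $k$ with $C\pi(k)/k\le\epsilon$. Apply part 1 of Theorem~\ref{thm:main} with any $\ell\ge\max\{k,\log_2K\}$, for which $\omega_\ell(k)=\pi(k)/k$. If $\psi_0>0$, then $\rho$ is not the mean. Apply part 2 with $k(\ell)=\ell$. Since $\omega_\ell(\ell)=\pi(\ell)/\ell\ge\psi_0$, any positive $\epsilon\le c\,\psi_0$ has the stated property.
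\end{proof}

\end{document}
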